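\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,float}
\usepackage[top=3cm,bottom=3cm,left=3cm,right=3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{Prob}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\allowdisplaybreaks

\begin{document}

\title{A Randomized Convex Simplex Method Whose Convergence Rate\\ Does Not Depend on the Constraint Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We minimize a separable convex function of $N$ blocks under $m$ arbitrary linear equations by feasible steps that change at most $m+1$ blocks. For one summation constraint, a suitable distribution on pairs gives a complexity proportional to $N-1$. For general constraints, the published bounds depend on the matrix or grow like $N^{m+1}$. We show that a random pivot rule removes this dependence. A uniformly random index enters the basis, the iterate moves along the resulting circuit, and an index leaves with probability proportional to its share of the curvature. Let $d=N-m$. For quadratic costs the error decays at the rate $1-\Omega(1/(d\log d))$ per pivot for every matrix, and the logarithm is necessary for this rule. For smooth convex costs we obtain the single-constraint rates, with $d$ in place of $N-1$, up to logarithmic factors. For self-concordant costs a parameter-free version converges with no condition number at all. On graphs the method computes electrical flows in nearly linear time without low-stretch trees or sparsifiers. The main tool is a covariance inequality for the pivot chain, which shows that the method does not pay for the chain's mixing time at every step.
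\end{abstract}

\section{Introduction}

A randomized block-coordinate descent method improves a few randomly selected blocks of variables at a time. When the constraints do not couple the blocks, its iteration complexity is that of the gradient method multiplied by the number of blocks \cite{Nesterov12,RT14,LX15}. With coupling constraints, a step must involve enough blocks to stay feasible, and it becomes unclear how the blocks should be selected.

We consider the problem
\begin{equation}\label{eq:problem}
\begin{split}
&\min_{x_1,\ldots,x_N\in\R^n}\ f(x):=f_1(x_1)+\cdots+f_N(x_N)\\
&\qquad\text{s.t.}\qquad A_{r1}x_1+\cdots+A_{rN}x_N=b_r,\quad r=1,\ldots,m,
\end{split}
\end{equation}
where $A\in\R^{m\times N}$ is any matrix of rank $m$. It includes resource allocation, network flow, the duals of regression problems, and the barrier problems of linear programming. We write $d=N-m$.

The case $A=(1,\ldots,1)$ is well understood. If $\nabla f_i$ is $L_i$-Lipschitz, Necoara, Nesterov and Glineur \cite{NNG17} update the pair $\{i,j\}$ with probability proportional to $1/L_i+1/L_j$, and obtain a complexity proportional to $N-1$. Fang, Xu and Ying \cite{FXY18} sharpened these bounds by means of an exact identity: with these probabilities, the projection associated with a step averages to $1/(N-1)$ times the identity on the constraint space.

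Much less is known for general $A$. Uniform sampling of $m+1$ blocks leads to a factor $N^{m+1}$ \cite{NP14}. The pairwise method of \cite{Reddi15} needs a rank condition on every block. The rates of Necoara and Tak\'a\v{c} \cite{NT18} cover general samplings, but are expressed through an expected projection that depends on $A$. For network matrices and quadratic costs, Kelner, Orecchia, Sidford and Zhu \cite{KOSZ13} obtain a nearly linear number of steps by first constructing a low-stretch spanning tree. This raises the following question. Is there a simple selection rule whose complexity is nearly proportional to $d$ for every matrix?

Our starting point is that the probabilities $1/L_i+1/L_j$ are the stationary law of a pivot rule, and that this rule makes sense for any $A$. It gives a randomized version of Zangwill's convex simplex method \cite{Zangwill67}. With fixed weights, the bases follow the down-up walk of a determinantal distribution, which has been used for sampling \cite{RTF18,ALOV19,ALOVV21}. The identity of \cite{FXY18} then extends to all matrices, as a form of the known identities for volume sampling \cite{Lyons03,DW18}. (For volume sampling in unconstrained coordinate descent, see \cite{RK20}.)

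The difficulty is that the walk needs about $d\log d$ pivots to mix, and consecutive search directions can be strongly correlated. Paying a mixing time for each useful step, as in generic analyses of Markov chain coordinate descent \cite{SSXY20}, gives a complexity of order at least $d^2$. We prove that the actual price is only polylogarithmic, and that for quadratics it is exactly of order $\log d$ in the worst case. The new ingredients are Lemmas \ref{lem:cov} and \ref{lem:key}. We know of no earlier bound for a convex simplex method that is polynomial in $d$ and independent of $A$.

Section 2 describes the method, states the results and compares them with earlier work. Section 3 contains the technical lemmas and the proofs. Section 4 lists what remains open.

\section{Main results}

We regard $x$ and $\nabla f(x)$ as $N\times n$ matrices, so that the constraints read $Ax=b$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean (Frobenius) inner product and norm. We assume that $d\ge2$ and that the set $X^*$ of solutions is nonempty, and we write $f^*$ for the optimal value. Let $[N]=\{1,\ldots,N\}$ and
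\[
H_l=1+\frac12+\cdots+\frac1l,\qquad h=1+H_{d-1}\le 2+\log d .
\]
The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants. We work under one of two assumptions.

\begin{assumption}\label{as:smooth}
Each $f_i$ is convex on $\R^n$, and $\nabla f_i$ is Lipschitz with constant $L_i>0$.
\end{assumption}

\begin{assumption}\label{as:sc}
We have $n=1$, and each $f_i$ is self-concordant: it is a closed convex function whose domain is an open interval, on which it is of class $C^3$ with $f_i''>0$ and $|f_i'''|\le2(f_i'')^{3/2}$.
\end{assumption}

A \emph{basis} is a set $B$ of $m$ indices such that the submatrix $A_B$ is invertible. For $j\notin B$, the \emph{circuit} $z(B,j)\in\ker A$ has entries $z_j=1$ and $z_B=-A_B^{-1}A_j$, and is zero elsewhere. It can be read off a column of the simplex tableau. The method starts from a feasible point $x^0$ in the domain of $f$ and a basis $B_0$.

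\begin{algorithm}[H]
\caption{Randomized Convex Simplex Method}\label{alg}
\begin{algorithmic}
\STATE For $k=0,1,2,\ldots$
\STATE 1. Draw $j_k$ uniformly from $[N]\setminus B_k$, and let $z=z(B_k,j_k)$.
\STATE 2. \emph{Fixed version (Assumption \ref{as:smooth}).} Set $w_i=L_i$ and
\[
x_i^{k+1}=x_i^k-z_i\,\frac{\sum_l z_l\nabla f_l(x_l^k)}{\sum_l L_lz_l^2}.
\]
\STATE \phantom{2.} \emph{Adaptive version (Assumption \ref{as:sc}).} Let $x^{k+1}$ minimize $f$ on $x^k+\R z$, and set $w_i=f_i''(x_i^{k+1})$.
\STATE 3. Draw $i_k=i$ with probability $w_iz_i^2/\sum_lw_lz_l^2$, and set $B_{k+1}=(B_k\cup\{j_k\})\setminus\{i_k\}$.
\end{algorithmic}
\end{algorithm}

The choice $i_k=j_k$ is allowed. Since $z_{i_k}\ne0$, the set $B_{k+1}$ is a basis. All iterates are feasible, and the error
\[
\Delta_k:=f(x^k)-f^*
\]
never increases. An iteration accesses at most $m+1$ of the functions $f_i$ and performs one pivot, which takes $O(m^2)$ operations.

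For the fixed version, the stationary law of the bases is
\begin{equation}\label{eq:nu}
\nu(B)\ \propto\ \det(A_B)^2\prod_{i\in B}L_i^{-1}.
\end{equation}
If $A=(1,\ldots,1)$ and $B_k\sim\nu$, then the pair $B_k\cup\{j_k\}$ and the step are exactly those of \cite{NNG17,FXY18}.

Our first result determines the worst-case rate on quadratics up to a constant factor.

\begin{theorem}\label{thm:quad}
Let $f_i(x_i)=\frac{L_i}2\|x_i\|^2+\langle q_i,x_i\rangle$, and run the fixed version.
\begin{enumerate}
\item[(i)] If $B_0\sim\nu$, then for every $A$ and every $k\ge0$,
\[
\E[\Delta_k]\le\sqrt d\,\Big(1-\frac1{dh}\Big)^k\Delta_0 .
\]
\item[(ii)] For every $A$, every basis $B_0$ and every $\epsilon\in(0,1)$, we have $\E[\Delta_k]\le\epsilon\Delta_0$ whenever $k\ge Cd\log d\,\log(d/\epsilon)$.
\item[(iii)] For every sufficiently large $d$ there is an instance with $N-m=d$ and $\Delta_0>0$ such that, for $B_0\sim\nu$ and all $k\ge0$,
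\[
\E[\Delta_k]\ge\frac12\Big(1-\frac{14}{dH_d}\Big)^k\Delta_0 .
\]
\end{enumerate}
\end{theorem}

For general smooth costs, put $\|x\|_L^2=\sum_iL_i\|x_i\|^2$. Let $\mu_f\in[0,1]$ be the strong convexity parameter of $f$ in this norm. Let $\tilde R(x)$ be the distance from $x$ to $X^*$ in this norm, and let $R(x^0)$ be the supremum of $\tilde R(x)$ over feasible $x$ with $f(x)\le f(x^0)$.

\begin{theorem}\label{thm:smooth}
Under Assumption \ref{as:smooth}, for every $A$, every basis $B_0$ and every $k\ge1$, the fixed version satisfies
\[
\E[\Delta_k]\le\frac{Cd\log^6d}{k}\,R^2(x^0)
\qquad\text{and}\qquad
\E[\Delta_k]\le2\exp\Big(-\frac{\mu_f\,k}{Cd\log^6d}\Big)\Delta_0 .
\]
\end{theorem}

The adaptive version has no parameters, and its complexity involves no condition number of either $A$ or $f$.

\begin{theorem}\label{thm:sc}
Under Assumption \ref{as:sc}, for every $A$, every basis $B_0$ and every $\epsilon\in(0,1/2)$, the expected number of iterations of the adaptive version until $\Delta_k\le\epsilon$ is at most
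\[
C\big(\Delta_0\,d^2\log^6d+d\log^2d\,\log(1/\epsilon)\big).
\]
If $\Delta_0\le1/(C\log^2d)$, then $\E[\Delta_k]\le2\exp\big(-k/(Cd\log^2d)\big)\Delta_0$ for all $k\ge0$.
\end{theorem}

We give two applications. In a connected graph with resistances $L_i$, the bases are the spanning trees, and Algorithm \ref{alg} reads as follows. Add a uniformly random edge to the tree, minimize the energy around the resulting cycle, and delete an edge of that cycle with probability proportional to its resistance.

\begin{corollary}\label{cor:graph}
Consider a connected graph with $N$ edges, arbitrary positive resistances and balanced demands. Start from a spanning tree of minimum total resistance and the feasible flow supported on it. For $\epsilon\in(0,1)$, the method finds an exactly feasible flow whose expected energy is at most $1+\epsilon$ times the minimum in $O(N\log^2N\log(N/\epsilon))$ arithmetic operations.
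\end{corollary}

\begin{corollary}\label{cor:lp}
Consider the linear program $\min\{\langle q,x\rangle:Ax=b,\ x\ge0\}$, whose feasible set is bounded and contains a positive point. Let $f^\kappa(x)=\kappa\langle q,x\rangle-\sum_i\log x_i$, let $x^0$ minimize $f^{\kappa_0}$ subject to $Ax=b$ for some $\kappa_0>0$, and put $\ell=\log(2+N/(\kappa_0\epsilon))$. Run the adaptive version on $f^\kappa$ while increasing $\kappa$ on a suitable fixed schedule. With probability at least $1-\rho$, it reaches an $\epsilon$-optimal point within
\[
O\big(d\sqrt N\,\ell\,\log^3d\,\log(N\ell/\rho)\big)
\]
pivots.
\end{corollary}

To measure the price of using only one pivot per step, we also record what independent bases would give. For $A=(1,\ldots,1)$ this is \cite[Theorem 1]{FXY18}.

\begin{proposition}\label{prop:iid}
Suppose that, in the fixed version, each $B_k$ is instead drawn independently from $\nu$. Then
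\[
\E[\Delta_k]\le\min\Big\{\frac d{d+k},\ \Big(1-\frac{2\mu_f}{d(1+\mu_f)}\Big)^k\Big\}\tilde R^2(x^0).
\]
\end{proposition}

All proofs are in Section 3. We now compare these results with earlier ones.

First, consider other ways of choosing the blocks. Uniform sampling of $m+1$ blocks can really need $\binom N{m+1}$ steps. This happens when $m+1$ columns of $A$ are minimally dependent and the others vanish. Keeping one basis throughout can be arbitrarily slow, as $A=(\varepsilon,1,\ldots,1)$ with $B=\{1\}$ shows. Even for a basis that maximizes \eqref{eq:nu}, the standard estimate $L_iz_i^2\le L_j$ only yields a factor $d(m+1)$. Theorems \ref{thm:quad} and \ref{thm:smooth} have the factor $d$, up to logarithms, from any starting basis. This factor cannot be improved by a method that takes one direction per step and chooses the directions independently of $x^0$. Indeed, $k$ directions span at most $k$ of the $d$ dimensions, so in Theorem \ref{thm:quad} some $x^0$ has $\E[\Delta_k]\ge(1-k/d)\Delta_0$.

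Second, the basic cycle-updating solver of \cite{KOSZ13} takes $O(N\log^2N\log\log N\log(N/\epsilon))$ operations, and a refinement replaces the last factor by $\log(1/\epsilon)$. It relies on a low-stretch tree or a related decomposition of the graph. Asymptotically faster Laplacian solvers are known \cite{LS13,JS21}. The point of Corollary \ref{cor:graph} is that nearly linear time needs no such decomposition, and no sparsification, elimination or recursion. The convergence proof does not even use the fact that $A$ comes from a graph.

Third, polynomial circuit augmentation schemes for linear programming, such as \cite{DKNV24}, find circuits by solving auxiliary linear programs. In Corollary \ref{cor:lp} each circuit is a random column of the current tableau. The iterates are interior points, so this is not a bound for a simplex method that follows vertices. For dense matrices we claim no gain in arithmetic over methods that factorize $A$ and update all variables at once.

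\section{Proofs of main results}

The fixed version is invariant under rescaling the blocks. After the substitution $x_i\mapsto\sqrt{L_i}\,x_i$ we may therefore assume that all $L_i=1$, and we do so throughout.

\subsection{Preliminary results}

Let $S=\ker A\subseteq\R^N$, let $P$ be the orthogonal projection onto $S$, and let $u_i=Pe_i$, where the $e_i$ are the standard basis vectors. For $\sigma\subseteq[N]$, let $P_\sigma$ be the orthogonal projection onto
\[
S_\sigma=\{v\in S:\ v_i=0\text{ for all }i\in\sigma\}=S\cap\{u_i:i\in\sigma\}^\perp .
\]
Thus $\|P_\sigma e_i\|$ is the distance from $u_i$ to the span of $\{u_j:j\in\sigma\}$. We write $\sigma+i$ for $\sigma\cup\{i\}$. Call $\sigma$ \emph{free} if the Gram determinant $G(\sigma)$ of $\{u_i:i\in\sigma\}$ is positive. In that case $\dim S_\sigma=d-|\sigma|$, and whenever $P_\sigma e_i\neq0$,
\begin{equation}\label{eq:update}
G(\sigma+i)=G(\sigma)\|P_\sigma e_i\|^2,\qquad
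P_{\sigma+i}=P_\sigma-\frac{P_\sigma e_ie_i^TP_\sigma}{\|P_\sigma e_i\|^2}.
\end{equation}
The free sets of size $d$ are the complements of the bases, and Jacobi's identity for complementary minors gives $G([N]\setminus B)=\det(A_B)^2/\det(AA^T)=\nu(B)$. A free set $\tau$ of size $d-1$ has $P_\tau=cc^T$ for a unit vector $c=c(\tau)$, whose sign we fix arbitrarily.

Generate random indices $s_1,\ldots,s_d$, with $\sigma_l=\{s_1,\ldots,s_l\}$, by the rule
\begin{equation}\label{eq:flag}
\Prob[s_{l+1}=i\mid s_1,\ldots,s_l]=\frac{\|P_{\sigma_l}e_i\|^2}{d-l}.
\end{equation}
By \eqref{eq:update}, a given sequence has probability $G(\sigma_d)/d!$. Hence $s_1,\ldots,s_d$ are exchangeable, and $[N]\setminus\sigma_d\sim\nu$. The next identity is of the type found in \cite{Lyons03,DW18}. For $l=0$ it extends \cite[Lemma 3.2]{FXY18} to all matrices.

\begin{lemma}\label{lem:iso}
The sequence $P_{\sigma_l}/(d-l)$, $0\le l\le d-1$, is a martingale. In particular, for $c=c(\sigma_{d-1})$,
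\[
\E[cc^T\mid\sigma_l]=\frac{P_{\sigma_l}}{d-l},\qquad \E[P_{\sigma_l}]=\frac{d-l}d\,P .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:update} and \eqref{eq:flag},
\[
\E[P_{\sigma_{l+1}}\mid s_1,\ldots,s_l]=P_{\sigma_l}-\frac1{d-l}\sum_iP_{\sigma_l}e_ie_i^TP_{\sigma_l}=\frac{d-l-1}{d-l}P_{\sigma_l}.\qedhere
\]
\end{proof}

A \emph{function of level $l$} is a map from the free sets of size $l$ to a Euclidean space. For such functions put $\langle\phi,\psi\rangle_\pi=\E\langle\phi(\sigma_l),\psi(\sigma_l)\rangle$, and define
\[
(U\phi)(\sigma_{l+1})=\E[\phi(\sigma_l)\mid\sigma_{l+1}],\qquad
(D\phi)(\sigma_{l-1})=\E[\phi(\sigma_l)\mid\sigma_{l-1}].
\]
The operators $U$ and $D$ are adjoint and preserve means. By exchangeability, $U$ averages over the deletion of a uniformly random element. For $l\le d-1$, set
\begin{equation}\label{eq:dir}
\cE(\phi)=\|\phi\|_\pi^2-\|U\phi\|_\pi^2=\min_\psi\E\|\phi(\sigma_l)-\psi(\sigma_{l+1})\|^2 .
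\end{equation}

These operators describe the fixed version of the algorithm. Let $\tau_k=[N]\setminus(B_k+j_k)$ and $c_k=c(\tau_k)$. Then $c_k=\pm z/\|z\|$, so
\begin{equation}\label{eq:step}
x^{k+1}=x^k-c_kc_k^T\nabla f(x^k),\qquad
\Delta_k-\Delta_{k+1}\ge\tfrac12\|c_k^T\nabla f(x^k)\|^2 .
\end{equation}
The set $\tau_{k+1}$ arises from $\tau_k$ by adding an index according to \eqref{eq:flag} and then deleting a uniformly random one. So $(\tau_k)$ is a reversible Markov chain whose transition operator is $K=DU$ on level $d-1$. This operator is positive semidefinite, and $\cE(\phi)=\langle\phi,(I-K)\phi\rangle_\pi$. The chain is stationary if $B_0\sim\nu$.

The sets $[N]\setminus B_k$ form the down-up walk of the distribution $G$ on sets of size $d$. Its generating polynomial is $\det_S(\sum_it_iu_iu_i^T)$, which is log-concave for positive $t_i$. For any such distribution, \cite[Theorem 1]{ALOVV21} states that from every starting set the walk is within total variation distance $\epsilon$ of stationarity after $O(d\log(d/\epsilon))$ steps. Hence, for every $B_0$,
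\begin{equation}\label{eq:mix}
\|\mathrm{law}(B_k)-\nu\|_{\mathrm{TV}}\le\epsilon\qquad\text{for }k\ge Cd\log(d/\epsilon).
\end{equation}

The following local inequality is known \cite{KO20,ALOV19}. We include its short proof.

\begin{lemma}\label{lem:local}
If $\phi$ has level $l$, where $1\le l\le d-1$, then
\begin{equation}\label{eq:local}
\|\phi-UD\phi\|_\pi^2+\cE(D\phi)\le\frac{l+1}l\,\cE(\phi),
\end{equation}
and $\|\phi-\E\phi\|_\pi^2\le(l+1)\cE(\phi)$.
\end{lemma}
\begin{proof}
Condition on $\sigma_{l-1}=\sigma$, and put $M=P_\sigma$ and $r=d-l+1\geq 2$. By \eqref{eq:update} and \eqref{eq:flag}, the pair $(s_l,s_{l+1})$ equals $(i,j)$ with probability $(M_{ii}M_{jj}-M_{ij}^2)/(r(r-1))$. For the indices with $M_{ii}>0$, let $\psi_i=\phi(\sigma+i)-D\phi(\sigma)$. Then $\sum_iM_{ii}\psi_i=0$. The matrix $(M_{ij}^2)$ is positive semidefinite by the Schur product theorem, so
\[
\E\big[\langle\psi_{s_l},\psi_{s_{l+1}}\rangle\mid\sigma\big]=-\frac1{r(r-1)}\sum_{i,j}M_{ij}^2\langle\psi_i,\psi_j\rangle\le0 .
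\]
Expanding the square of the average $U\phi$ and using exchangeability, we get
\begin{equation}\label{eq:UD}
\|U\phi\|_\pi^2=\frac{\|\phi\|_\pi^2+l\,\E\langle\phi(\sigma_{l-1}+s_l),\phi(\sigma_{l-1}+s_{l+1})\rangle}{l+1}
\le\frac{\|\phi\|_\pi^2+l\|D\phi\|_\pi^2}{l+1}.
\end{equation}
Thus $\|\phi\|_\pi^2-\|D\phi\|_\pi^2\le\frac{l+1}l\cE(\phi)$. Since $U$ and $D$ are adjoint, the left side equals the left side of \eqref{eq:local}.

Let $a_l$ be the squared norm of $U$ on functions of level $l$ with mean zero. It is also the squared norm of $D$ on functions of level $l+1$ with mean zero. We have $a_0=0$, and \eqref{eq:UD} gives $a_l\le(1+la_{l-1})/(l+1)$. Hence $a_l\le l/(l+1)$, which is the second claim.
\end{proof}

The second claim alone bounds $\langle\phi,F\rangle_\pi^2$ by $d\,\cE(\phi)\|F\|_\pi^2$ for $F$ of level $d-1$ and mean zero. That would lose a factor of nearly $d$ in our theorems. The next lemma does much better when the conditional expectations of $F$ shrink quickly as elements are forgotten.

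\begin{lemma}\label{lem:cov}
Let $\phi$ and $F$ have level $l\le d-1$, with $\E F=0$, and let $F_p=D^{l-p}F=\E[F\mid\sigma_p]$. Then
\[
\langle\phi,F\rangle_\pi^2\le\cE(\phi)\sum_{p=1}^l\frac{l+1}p\,\|F_p\|_\pi^2 .
\]
\end{lemma}
\begin{proof}
We use induction on $l$. For $l=0$ we have $F=0$. For $l\ge1$, write
\[
\langle\phi,F\rangle_\pi=\langle\phi-UD\phi,F\rangle_\pi+\langle D\phi,DF\rangle_\pi .
\]
Apply the induction hypothesis to the last term. The Cauchy--Schwarz inequality then gives
\[
\langle\phi,F\rangle_\pi^2\le\Big(\|\phi-UD\phi\|_\pi^2+\cE(D\phi)\Big)\Big(\|F\|_\pi^2+\sum_{p=1}^{l-1}\frac lp\|F_p\|_\pi^2\Big),
\]
and \eqref{eq:local} completes the induction.
\end{proof}

We can now show that a vector which stays orthogonal to the current circuit must vary quickly along the chain.

\begin{lemma}\label{lem:key}
Let $\phi$ have level $d-1$ and take values in $S$.
\begin{enumerate}
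\item[(a)] If $c(\tau)^T\phi(\tau)=0$ for all $\tau$, then $\|\phi\|_\pi^2\le dh\,\cE(\phi)$.
\item[(b)] In general,
$\ \frac1{2d}\|\phi\|_\pi^2-2h\,\cE(\phi)\le\|c^T\phi\|_\pi^2\le\frac2d\|\phi\|_\pi^2+4h\,\cE(\phi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $v=\E\phi$. By Lemma \ref{lem:local},
\begin{equation}\label{eq:poinc}
\|v\|^2\le\|\phi\|_\pi^2\le\|v\|^2+d\,\cE(\phi).
\end{equation}

(a) Take $F=cc^Tv-v/d$. By Lemma \ref{lem:iso}, $\E F=0$ and $F_p=P_{\sigma_p}v/(d-p)-v/d$. Therefore
\[
\|F_p\|_\pi^2=\Big(\frac1{d(d-p)}-\frac1{d^2}\Big)\|v\|^2=\frac{p\,\|v\|^2}{d^2(d-p)} .
\]
The hypothesis gives $\langle\phi,F\rangle_\pi=-\|v\|^2/d$. Lemma \ref{lem:cov} now yields $\|v\|^4/d^2\le\cE(\phi)H_{d-1}\|v\|^2/d$. So $\|v\|^2\le dH_{d-1}\cE(\phi)$, and (a) follows from \eqref{eq:poinc}.

(b) Let $\alpha=c^T(\phi-v)$ and $F=\alpha c-\E[\alpha c]$, so that $\langle\phi,F\rangle_\pi=\|\alpha\|_\pi^2$. For every unit vector $y$, the Cauchy--Schwarz inequality and Lemma \ref{lem:iso} give
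\[
\langle y,\E[\alpha c\mid\sigma_p]\rangle^2\le\frac{\E[\alpha^2\mid\sigma_p]}{d-p}.
\]
Hence $\|F_p\|_\pi^2\le\|\alpha\|_\pi^2/(d-p)$, and Lemma \ref{lem:cov} implies
\[
\|\alpha\|_\pi^2\le\cE(\phi)\sum_{p=1}^{d-1}\frac d{p(d-p)}=2H_{d-1}\cE(\phi).
\]
Since $c^T\phi=c^Tv+\alpha$ and $\|c^Tv\|_\pi^2=\|v\|^2/d$, we have
\[
\frac{\|v\|^2}{2d}-\|\alpha\|_\pi^2\le\|c^T\phi\|_\pi^2\le\frac{2\|v\|^2}d+2\|\alpha\|_\pi^2 .
\]
Together with \eqref{eq:poinc}, this proves (b).
\end{proof}

In the next two lemmas all matrices are regarded as operators on $S$. Let $\Pi(\tau)=I-c(\tau)c(\tau)^T$ and $Q_k=\Pi(\tau_{k-1})\cdots\Pi(\tau_0)$.

\begin{lemma}\label{lem:prod}
Consider the fixed version. If $B_0\sim\nu$, then $\E\|Q_kv\|^2\le\sqrt d\,(1-\frac1{dh})^k\|v\|^2$ for all $v\in S$. For an arbitrary $B_0$, we have $\E\|Q_k\|_\op^2\le\epsilon$ whenever $k\ge Cd\log d\,\log(d/\epsilon)$.
\end{lemma}
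\begin{proof}
Put $\gamma=1/(dh)$. On operator-valued functions of level $d-1$, the map $\mathcal PX=\Pi X\Pi$ is an orthogonal projection. Lemma \ref{lem:key}(a) applies to each column of a function in its range. So the positive semidefinite operator $\mathcal PK\mathcal P$ has norm at most $1-\gamma$.

Let $B_0\sim\nu$ and $X_t(\tau)=\E[Q_{t+1}vv^TQ_{t+1}^T\mid\tau_t=\tau]$. The Markov property and reversibility give $X_t=\mathcal PKX_{t-1}$. Moreover $X_0=\mathcal P(vv^T)$, so $\|X_0\|_\pi^2=\E\|\Pi v\|^4\le(1-1/d)\|v\|^4$. For $k\geq1$ it follows that
\[
\E\|Q_kv\|^2=\langle\Pi,X_{k-1}\rangle_\pi\le\sqrt{d-1}\,(1-\gamma)^{k-1}\sqrt{1-1/d}\,\|v\|^2\le\sqrt d\,(1-\gamma)^k\|v\|^2 .
\]
Summing over an orthonormal basis of $S$ gives $\E\|Q_k\|_\op^2\le d^{3/2}(1-\gamma)^k$.

For an arbitrary $B_0$, discard the first $k_0=O(d\log(d/\epsilon))$ factors. This cannot decrease the operator norm, and the remaining product still has norm at most one. By \eqref{eq:mix}, we get $\E\|Q_k\|_\op^2\le\epsilon/2+d^{3/2}(1-\gamma)^{k-k_0}$.
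\end{proof}

For nonquadratic costs we also need to control sums. As in \cite{GLSS18}, we use the multivariate Golden--Thompson inequality. By \cite[Corollary 3.3]{SBT17} with $p=2$ and Jensen's inequality, there is a probability measure $\varrho$ on $\R$ such that all Hermitian matrices $Y_0,\ldots,Y_{T-1}$ satisfy
\begin{equation}\label{eq:GT}
\tr\exp\Big(\sum_tY_t\Big)\le\int\big\|e^{(1+\mathrm i\omega)Y_{T-1}/2}\cdots e^{(1+\mathrm i\omega)Y_0/2}\big\|^2\,\varrho(d\omega).
\end{equation}

\begin{lemma}\label{lem:sum}
In the fixed version with $B_0\sim\nu$, with probability at least $1-2d\exp(-T/(96dh))$,
\begin{equation}\label{eq:frame}
\frac T{4d}\,I\preceq\sum_{t=0}^{T-1}c_tc_t^T\preceq\frac{4T}d\,I\qquad\text{on }S .
\end{equation}
\end{lemma}
\begin{proof}
Fix $\theta,\omega\in\R$. Let $V=e^{(1+\mathrm i\omega)\theta cc^T/2}$ and $W=e^{\theta cc^T/2}$, regarded as functions of $\tau$, and let $\mathcal VX=VXV^*$. Arguing as in Lemma \ref{lem:prod}, and using that $K^{1/2}$ fixes constant functions, we obtain
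\[
\E\|V(\tau_{T-1})\cdots V(\tau_0)\|^2=\big\langle I,(K^{1/2}\mathcal VK^{1/2})^TI\big\rangle_\pi\le d\,\|K^{1/2}\mathcal VK^{1/2}\|_\op^T .
\]
The matrix $V$ is the product of $W$ and a commuting unitary, so $|\tr(X^*VYV^*)|\le\|WX\|\,\|WY^*\|$. The operator $K^{1/2}$ acts entrywise and commutes with taking adjoints. Treating each column separately, we find that $\|K^{1/2}\mathcal VK^{1/2}\|_\op$ is at most
\[
\Lambda(\theta):=\|WK^{1/2}\|_\op^2=\sup_{\phi\ne0}\frac{\|\phi\|_\pi^2-\cE(\phi)}{\|W^{-1}\phi\|_\pi^2}.
\]
Here $\phi$ may be taken $S$-valued, because $W$ and $K$ are real. If $M$ denotes the sum in \eqref{eq:frame}, then \eqref{eq:GT} gives $\E\tr e^{\theta M}\le d\,\Lambda(\theta)^T$.

Since $e^{-\theta}\ge1-\theta$, we have $\|W^{-1}\phi\|_\pi^2\ge\|\phi\|_\pi^2-\theta\|c^T\phi\|_\pi^2$. Put $\theta_0=1/(8h)$. By Lemma \ref{lem:key}(b), the right side is at least
\[
\Big(1-\frac{2\theta_0}d\Big)\|\phi\|_\pi^2-\frac12\cE(\phi)\ \text{ for }\theta=\theta_0,
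\qquad
\Big(1+\frac{\theta_0}{2d}\Big)\|\phi\|_\pi^2-\frac14\cE(\phi)\ \text{ for }\theta=-\theta_0 .
\]
Therefore $\Lambda(\theta_0)\le(1-2\theta_0/d)^{-1}\le e^{3\theta_0/d}$ and $\Lambda(-\theta_0)\le(1+\theta_0/(2d))^{-1}\le e^{-\theta_0/(3d)}$. By Markov's inequality, the upper bound in \eqref{eq:frame} fails with probability at most $de^{-\theta_0T/d}$, and the lower bound with probability at most $de^{-\theta_0T/(12d)}$.
\end{proof}

The last lemma concerns the adaptive version, in which the pivots depend on the iterates. We recall some standard facts on self-concordance \cite[Section 4.1]{Nesterov04}. Define the Newton decrement
\[
\lambda(x)=\max\Big\{\langle\nabla f(x),v\rangle:\ Av=0,\ \sum_if_i''(x_i)v_i^2\le1\Big\}.
\]
For feasible $x$,
\begin{equation}\label{eq:dec}
f(x)-f^*\ge\tfrac13\min\{\lambda(x),\tfrac12\}^2,\qquad
f(x)-f^*\le\lambda(x)^2\quad\text{if }\lambda(x)\le\tfrac12 .
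\end{equation}
The feasible sublevel sets are compact, so the line search is well defined. Assumption \ref{as:sc}, the decrement and the algorithm are invariant under rescaling the coordinates. We may thus normalize $f_i''(x_i^0)=1$ for all $i$. Then, for $|t|\le1/10$, the point $x_i^0+t$ lies in the domain of $f_i$, and
\begin{equation}\label{eq:taylor}
|f_i''(x_i^0+t)-1|\le3|t|,\qquad |f_i'(x_i^0+t)-f_i'(x_i^0)-t|\le2t^2 .
\end{equation}

By Lemma \ref{lem:prod} there is an integer $T_0$ that depends only on $d$, with $d\le T_0=O(d\log^2d)$, such that the fixed version has $\Prob[\|Q_{T_0}\|_\op>1/20]\le1/8$ from every basis. Set
\[
\delta_0=\frac1{160}\sqrt{d/T_0}.
\]

\begin{lemma}\label{lem:epoch}
Run the adaptive version from any basis, with the normalization above. Put $y^t=x^t-x^0$ and $g=P\nabla f(x^0)$, so that $\|g\|=\lambda(x^0)$. Let $0<\delta\le\delta_0$. With probability at least $1/2$, either $\|y^t\|>\delta$ for some $t\le T_0$, or
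\[
\|y^{T_0}+g\|\le\frac{\|g\|+\delta}{20}.
\]
\end{lemma}
\begin{proof}
We modify the process without changing the event in question. Beginning with the first iteration whose step would give $\|y^{t+1}\|>\delta$, we leave $x$ unchanged and use the weights $w_i=1$. Thus $\|y^t\|\le\delta$ for all $t$. Let $\chi_t$ indicate that iterations $0,\ldots,t$ are unmodified. It is known before $i_t$ is drawn. Put
\[
Z_t=\chi_t\sum_ic_{t,i}^2\,(y_i^{t+1})^2,\qquad Z=\sum_{t<T_0}Z_t .
\]

We first bound $\E Z$. Let $\Sigma_t=\sum_{i\notin B_t}(y_i^t)^2\in[0,\delta^2]$. The coordinates in $\tau_t$ do not move in iteration $t$, so
\[
\Sigma_{t+1}-\Sigma_t=(y_{i_t}^{t+1})^2-(y_{j_t}^t)^2 .
\]
As $j_t$ is uniform, $\E(y_{j_t}^t)^2\le\delta^2/d$. By \eqref{eq:taylor}, index $i$ leaves with conditional probability at least $c_{t,i}^2/2$, so $\E(y_{i_t}^{t+1})^2\ge\E Z_t/2$. Summing over $t$ gives
\[
\E Z\le2\delta^2(1+T_0/d)\le1/6400 .
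\]

Next we compare the pivots with those of the fixed version with unit weights. Let $\bar w=\sum_iw_ic_{t,i}^2$. The relative entropy of the conditional law of $i_t$ with respect to $(c_{t,i}^2)_i$ is at most the corresponding chi-squared divergence, which is
\[
\sum_ic_{t,i}^2\Big(\frac{w_i}{\bar w}-1\Big)^2\le\frac1{\bar w^2}\sum_ic_{t,i}^2(w_i-1)^2\le10Z_t .
\]
By the chain rule, the two laws of $(j_t,i_t)_{t<T_0}$ have relative entropy at most $1/640$. By Pinsker's inequality their total variation distance is less than $1/8$. So $\|Q_{T_0}\|_\op\le1/20$ with probability at least $3/4$. By Markov's inequality, also $Z\le1/1600$ with probability at least $3/4$.

Suppose that both bounds hold and that no iteration was modified. Put $v^t=y^t+g$ and $\xi_t=\langle c_t,v^{t+1}\rangle$. The line search gives $\langle c_t,\nabla f(x^{t+1})\rangle=0$. Hence, by \eqref{eq:taylor} and the Cauchy--Schwarz inequality,
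\[
|\xi_t|\le2\sum_i|c_{t,i}|(y_i^{t+1})^2\le2\delta\sqrt{Z_t}.
\]
Since $v^{t+1}-v^t$ is parallel to $c_t$, we have
\[
v^{t+1}-Q_{t+1}g=\Pi(\tau_t)(v^t-Q_tg)+\xi_tc_t .
\]
The two terms on the right are orthogonal, and $v^0=g$. Therefore $\|v^{T_0}-Q_{T_0}g\|^2\le\sum_t\xi_t^2\le4\delta^2Z\le(\delta/20)^2$. Together with $\|Q_{T_0}g\|\le\|g\|/20$, this proves the lemma.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:quad}, \ref{thm:smooth} and \ref{thm:sc}}

\begin{proof}[Proof of Theorem \ref{thm:quad}]
Here $P\nabla f(x)=x-x^*$ for feasible $x$. So \eqref{eq:step} gives $x^k-x^*=Q_k(x^0-x^*)$, and $\Delta_k=\frac12\|x^k-x^*\|^2$. Parts (i) and (ii) follow by applying Lemma \ref{lem:prod} to each column.

For (iii), assume that $H_d\ge14$. We first construct a subspace $S$ of dimension $d$ such that
\begin{equation}\label{eq:ratio}
r_{lp}:=\E\frac{\|P_{\sigma_p}e_{s_d}\|^2}{\|P_{\sigma_l}e_{s_d}\|^2}\le3\,\frac{d-p}{d-l}\qquad(0\le l\le p\le d-1).
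\end{equation}
Let $g_1,g_2,\ldots$ be independent standard Gaussian vectors in $\R^d$. Let $\Gamma$ have rows $g_1,\ldots,g_N$, and let $S$ be its column space. The family $(u_i)$ is isometric to $((\Gamma^T\Gamma)^{-1/2}g_i)$, and the probability of $(s_1,\ldots,s_d)$ is proportional to $\det(g_{s_1},\ldots,g_{s_d})^2$. The quotient in \eqref{eq:ratio} is a ratio of squared distances to spans. Replacing the $u_i$ by the $g_i$ changes it by a factor of at most the condition number of $\Gamma^T\Gamma$, which tends to one as $N\to\infty$. By the strong law for $U$-statistics, $r_{lp}$ therefore converges almost surely to the mean of
\[
\frac{\operatorname{dist}^2(g_d,\operatorname{span}(g_1,\ldots,g_p))}{\operatorname{dist}^2(g_d,\operatorname{span}(g_1,\ldots,g_l))}
\]
under the Gaussian law reweighted by $\det(g_1,\ldots,g_d)^2$.

Under this law, condition on $g_1,\ldots,g_{d-1}$ and complete their Gram--Schmidt vectors to an orthonormal basis. The coordinates of $g_d$ in this basis are independent. The first $d-1$ are standard normal, and the square of the last is $\chi_3^2$. So the denominator is a $\chi^2_{d-l+2}$ variable, and the numerator consists of $d-p+2$ of its degrees of freedom. The mean is $(d-p+2)/(d-l+2)<3(d-p)/(d-l)$. Thus \eqref{eq:ratio} holds for some $N$ and some $\Gamma$. Choose $A$ with kernel $S$, and take $n=1$, $b=0$ and $f(x)=\frac12\|x\|^2$.

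We next construct a slowly varying function orthogonal to $c$. Let $\beta_l=1/((d-l)H_d)$ for $0\le l\le d-1$, so that $\sum_l\beta_l=1$, and define
\[
\Phi(\sigma_{d-1})=P-\E\Big[\sum_l\beta_lP_{\sigma_l}\Bigm|\sigma_{d-1}\Big].
\]
Since $c\in S_{\sigma_l}$ for all $l\le d-1$, we have $c^T\Phi=0$. By Lemma \ref{lem:iso}, $\E\Phi=(1-1/H_d)P$, and so $\|\Phi\|_\pi^2\ge d(1-1/H_d)^2$.

To bound $\cE(\Phi)$, move $s_d$ to an independent uniformly random position $J\in\{1,\ldots,d\}$ of the sequence. Let $\sigma_l'$ be the set of the first $l$ terms of the new sequence. Given $(\sigma_{d-1},\sigma_d)$, the new sequence is a uniformly random ordering of $\sigma_d$. Hence $\E[\sum_l\beta_lP_{\sigma'_{l+1}}\mid\sigma_{d-1},\sigma_d]$ depends only on $\sigma_d$. Likewise, conditioning also on $\sigma_d$ does not change $\Phi$. By \eqref{eq:dir} and Jensen's inequality,
\[
\cE(\Phi)\le\E\Big\|\sum_l\beta_l\big(P_{\sigma_l}-P_{\sigma'_{l+1}}\big)\Big\|^2 .
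\]
Each difference equals $y_ly_l^T$ for a unit vector $y_l\in S_{\sigma_l}$. Let $l<p$. If $l+1<J$, then $\sigma'_{l+1}=\sigma_{l+1}$, so $y_l$ is orthogonal to $S_{\sigma_{l+1}}$, which contains $y_p$. If $l+1\ge J$, then $y_l$ and $y_p$ are parallel to $P_{\sigma_l}e_{s_d}$ and $P_{\sigma_p}e_{s_d}$, and $\langle y_l,y_p\rangle^2$ is the quotient in \eqref{eq:ratio}. Consequently
\[
\cE(\Phi)\le2\sum_{l\le p}\beta_l\beta_p\,r_{lp}\le\frac6{H_d^2}\sum_{l\le p}\frac1{(d-l)^2}=\frac6{H_d}.
\]
Since $H_d\ge14$, some nonzero column $\phi$ of $\Phi$ satisfies $\cE(\phi)\le\frac7{dH_d}\|\phi\|_\pi^2$.

It follows that $\Pi K\Pi$, acting on $S$-valued functions, has largest eigenvalue $1-\gamma_*$ with $\gamma_*\le7/(dH_d)$. Let $\psi$ be a unit eigenfunction. Then $\Pi\psi=\psi$ and $\cE(\psi)=\gamma_*$. Take $x^0=\E\psi$. By \eqref{eq:poinc}, $\|x^0\|^2\ge1-d\gamma_*\ge1/2$. For $k\ge1$, the function $\E[x^k\mid\tau_{k-1}]$ equals $(\Pi K\Pi)^{k-1}\Pi x^0$, and its inner product with $\psi$ is $(1-\gamma_*)^{k-1}\|x^0\|^2$. Hence
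\[
\E\|x^k\|^2\ge(1-\gamma_*)^{2k-2}\|x^0\|^4\ge\tfrac12(1-2\gamma_*)^k\|x^0\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
Let $T=2^J$ be the smallest power of two with $T\ge96dh\log(8d)$, and put $\Lambda=4T/d$. We first show that any $T$ consecutive iterations satisfying \eqref{eq:frame}, numbered $0,\ldots,T-1$, achieve
\begin{equation}\label{eq:progress}
f(x^0)-f(x^T)\ge a\|P\nabla f(x^0)\|^2,\qquad a:=\frac{T}{8d(1+J\Lambda)^2}.
\end{equation}
Note that $1/(C\log^4d)\le a\le1/2$. The argument is a dyadic decomposition in the manner of Rademacher and Menshov; see \cite{Oswald94} for the related logarithmic bound for Gauss--Seidel iterations.

Write $g_t=P\nabla f(x^t)$ and $r_t=c_t^Tg_t$. Since $\nabla f$ is $1$-Lipschitz, \eqref{eq:step} and the upper bound in \eqref{eq:frame} give
\begin{equation}\label{eq:incr}
\|g_{t''}-g_{t'}\|^2\le\|x^{t''}-x^{t'}\|^2\le\Lambda\sum_{t'\le t<t''}\|r_t\|^2 .
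\end{equation}
Let $t(l)$ be $t$ rounded down to a multiple of $2^l$. For $t<T$ we have $g_t-g_0=\sum_{l<J}(g_{t(l)}-g_{t(l+1)})$. Fix $l$ and a dyadic interval of length $2^{l+1}$, with left end $t'$ and midpoint $t''$. The $l$-th summand vanishes on the left half of this interval and equals $g_{t''}-g_{t'}$ on the right half. Apply \eqref{eq:frame} on the right half and then \eqref{eq:incr}, and sum over the intervals. This gives
\[
\sum_{t<T}\|c_t^T(g_{t(l)}-g_{t(l+1)})\|^2\le\Lambda^2\sum_{t<T}\|r_t\|^2 .
\]
The lower bound in \eqref{eq:frame} and the triangle inequality now yield
\[
\frac T{4d}\|g_0\|^2\le\sum_{t<T}\|c_t^Tg_0\|^2\le(1+J\Lambda)^2\sum_{t<T}\|r_t\|^2 .
\]
By \eqref{eq:step}, this proves \eqref{eq:progress}.

Divide the run into epochs of length $T'=k_0+T=O(d\log^2d)$, where $k_0$ is given by \eqref{eq:mix} with $\epsilon=1/4$. Call an epoch \emph{good} if its last $T$ iterations satisfy \eqref{eq:frame}. By Lemma \ref{lem:sum}, each epoch is good with conditional probability at least $1/2$ given the past.

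Write $R=R(x^0)$. Convexity gives $\|P\nabla f(x^k)\|\ge\Delta_k/R$. By \eqref{eq:progress} and monotonicity, a good epoch increases $1/\Delta$ by at least $a/R^2$. Smoothness gives $\Delta_0\le R^2/2$. So if $Y$ of the first $\ell=\lfloor k/T'\rfloor$ epochs are good, then $\Delta_k\le R^2/(a(1+Y))$. The variable $Y$ stochastically dominates a binomial variable with parameters $\ell$ and $1/2$. Hence $\E[1/(1+Y)]\le2/(\ell+1)\le2T'/k$, which proves the first bound.

Strong convexity gives $\|P\nabla f(x^k)\|^2\ge2\mu_f\Delta_k$. A good epoch then multiplies the error by at most $1-2a\mu_f$. Thus $\E[\Delta_k]\le(1-a\mu_f)^\ell\Delta_0\le2\exp(-a\mu_fk/T')\Delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sc}]
Divide the run into epochs of length $T_0$. Consider one epoch, conditionally on the past. Call its first point $x^0$, normalize as in Lemma \ref{lem:epoch}, and let $\lambda=\lambda(x^0)$. We may assume that $\lambda>0$.

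\emph{Case 1: $\lambda\ge\delta_0/3$.} Take $\delta=\delta_0/6\le\lambda/2$. If $\|y^{T_0}\|\le\delta$, then $\|y^{T_0}+g\|\ge\lambda-\delta>(\lambda+\delta)/20$. So by Lemma \ref{lem:epoch}, the iterates leave the ball of radius $\delta$ about $x^0$ with probability at least $1/2$.

Suppose that they do. For the steps up to and including the first exit, put $r_t=\min\{\|x^{t+1}-x^t\|,\delta\}$. These numbers sum to at least $\delta$. The initial segment of length $r_t$ of step $t$ stays within $2\delta$ of $x^0$. Along it, $f$ has second derivative at least $1/2$ by \eqref{eq:taylor}, and its derivative at the end of the segment is nonpositive. Hence the step decreases $f$ by at least $r_t^2/4$. By the Cauchy--Schwarz inequality, the epoch decreases $f$ by at least $\delta^2/(4T_0)=\delta_0^2/(144T_0)$.

\emph{Case 2: $\lambda<\delta_0/3$.} Take $\delta=3\lambda$. For $y\in S$ with $\|y\|=\delta$, \eqref{eq:taylor} gives
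\[
f(x^0+y)-f(x^0)\ge-\lambda\delta+\tfrac12(1-3\delta)\delta^2>0 .
\]
By convexity and monotonicity, the iterates cannot leave the ball. So with probability at least $1/2$ we have $\|y^{T_0}+g\|\le\lambda/5$. In that event, \eqref{eq:taylor} and $\lambda<1/480$ give
\[
\|P\nabla f(x^{T_0})\|\le\lambda/5+2\delta^2\le\lambda/4,\qquad
\lambda(x^{T_0})\le\frac{\lambda/4}{\sqrt{1-3\delta}}\le\lambda/3 .
\]
By \eqref{eq:dec}, the error falls from at least $\lambda^2/3$ to at most $\lambda^2/9$. So in Case 2 the epoch multiplies the expected error by at most $2/3$.

Put $\Delta_*=\delta_0^2/30\ge1/(C\log^2d)$. If the error is at most $\Delta_*$, then \eqref{eq:dec} forces Case 2, in this epoch and in all later ones. This proves the second assertion. It also shows that $O(\log(1/\epsilon))$ further epochs then suffice in expectation, because the error exceeds $\epsilon$ after $\ell$ of them with probability at most $(2/3)^\ell/\epsilon$.

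While the error exceeds $\Delta_*$, an epoch decreases $f$ in expectation by at least $\delta_0^2/(288T_0)$, in either case. The total decrease is at most $\Delta_0$. So the expected number of such epochs is at most $288T_0\Delta_0/\delta_0^2$. They contain $O(\Delta_0T_0^3/d)=O(\Delta_0d^2\log^6d)$ iterations in expectation.
\end{proof}

\subsection{Proofs of the corollaries and of Proposition \ref{prop:iid}}

\begin{proof}[Proof of Corollary \ref{cor:graph}]
Let $A$ be the incidence matrix with one row deleted, and let $f(x)=\frac12\sum_iL_ix_i^2$, in the original coordinates. If $d\le1$, at most one step is needed. The initial flow on a tree edge $i$ equals the net optimal flow across the fundamental cut of $i$. Every edge of that cut has resistance at least $L_i$. By the Cauchy--Schwarz inequality, $L_i(x_i^0)^2\le2Nf^*$, and so $f(x^0)\le N^2f^*$. By Theorem \ref{thm:quad}(ii), $O(N\log N\log(N/\epsilon))$ iterations suffice.

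The initialization takes $O(N\log N)$ operations. We keep the tree in the dynamic tree structure of Sleator and Tarjan \cite{ST83}, as is done for sampling in \cite{RTF18,ALOVV21}. Each stored path segment carries its total resistance, the signed sum of the values $L_ix_i$, and a pending flow increment. Adding flow $\alpha$ along a segment changes the signed sum by $\alpha$ times the total resistance, and reversing a segment changes signs. The two sums determine step 2. The leaving edge is drawn by descending the search tree of the path according to the stored resistances. An iteration thus takes a constant number of path operations, links and cuts, each of amortized cost $O(\log N)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lp}]
We use the usual short-step scheme \cite[Section 4.2]{Nesterov04}. Let $\lambda_\kappa$ be the decrement of $f^\kappa$, and put $\eta=\sqrt{\Delta_*}/3$ and $\alpha=\eta/\sqrt N$. In each stage we multiply $\kappa$ by $1+\alpha$ and then run the algorithm. Suppose that $\lambda_\kappa(x)\le\eta$ before the stage. The triangle inequality gives
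\[
\lambda_{(1+\alpha)\kappa}(x)\le(1+\alpha)\eta+\alpha\sqrt N\le3\eta .
\]
By \eqref{eq:dec}, the error for the new objective is at most $9\eta^2=\Delta_*$.

After $M=O(\sqrt N\,\ell\log d)$ stages we have $\kappa\ge2N/\epsilon$. Give each stage $O(d\log^2d\,\log(2M/\rho))$ iterations. By the proof of Theorem \ref{thm:sc} and Markov's inequality, the stage ends with error at most $\eta^2/3$, and hence with decrement at most $\eta$, except with probability $\rho/M$.

Finally, if $\lambda_\kappa(x)\le1$, then some $y\in\R^m$ satisfies $\sum_i(\kappa x_i(q-A^Ty)_i-1)^2\le1$. This $y$ is dual feasible, and the duality gap is at most $2N/\kappa\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iid}]
We follow \cite{LX15,FXY18}. Let $x^*$ be the solution nearest to $x^0$, and let $V_k=\frac12\|x^k-x^*\|^2+\Delta_k$. Then $V_0\le\tilde R^2(x^0)$. By \eqref{eq:step} and Lemma \ref{lem:iso},
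\[
\E[V_{k+1}\mid x^k]\le V_k-\frac1d\langle\nabla f(x^k),x^k-x^*\rangle\le V_k-\frac1d\Big(\Delta_k+\frac{\mu_f}2\|x^k-x^*\|^2\Big).
\]
Summing and using monotonicity gives $(1+k/d)\E[\Delta_k]\le V_0$. Since $\Delta_k\ge\frac{\mu_f}2\|x^k-x^*\|^2$ and $\mu_f\le1$, the last bracket is also at least $\frac{2\mu_f}{1+\mu_f}V_k$. This gives the linear rate.
\end{proof}

\section{Conclusions}

The pair probabilities used for a single summation constraint come from a pivot rule that works for every system of linear equations. With one pivot per step, the resulting method converges at a rate governed by the dimension of the feasible set, whatever the constraint matrix. For quadratics, the correlation between consecutive circuits costs a factor of order $\log d$ in the worst case, and no more.

Three questions remain. First, the power of the logarithm in Theorem \ref{thm:smooth} is unlikely to be sharp, and we do not know whether $R(x^0)$ can be replaced there by $\tilde R(x^0)$, as it can for independent bases. Second, the term $\Delta_0d^2$ in Theorem \ref{thm:sc} may be reducible to $\Delta_0d$, up to logarithms. Third, our lower bound uses Gaussian matrices, and it is open whether the factor $\log d$ is needed on graphs.

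\end{document}
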